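# SHARP APPROXIMATION THRESHOLDS FOR NETWORK INTERDICTION GAMES WITH MANY TYPES OF INTERDICTORS

Claude

*Autonomous unpublished manuscript*

An evader chooses a path through a network while a coordinator assigns each member of a fleet of interdictors to an arc. Detection probabilities depend on both the interdictor and the arc, detections are independent, and interdictors may share arcs. Washburn and Wood left such mixed fleets as an open topic in 1995. We determine how well this game can be solved in polynomial time when the number of interdictor types is unrestricted and the payoff is a fixed, nondecreasing, concave function of the number of detections. A linear program gives the average number of detections $\lambda$ that both players can enforce. The coordinator can then do as well as if the number of detections were Poisson with mean $\lambda$, and the evader can hold him to the payoff at $\lambda$. We prove that, unless P = NP, neither player can improve his bound by a constant in polynomial time. This holds even on series-parallel networks, and even when the value of the game is arbitrarily close to the opposite bound. For the probability of at least one detection, the best approximation ratio is therefore exactly $1-1/e$. With only $T$ types, we improve that ratio by an amount of order $1/T$.

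---

This paper studies the following game. An evader, **P2**, picks a path from node $s$ to node $t$ of a network. At the same time a coordinator, **P1**, sends each member of a fleet of interdictors to one arc. If interdictor $j$ is sent to arc $k$ and the evader uses that arc, then $j$ detects him with a known probability $p_{jk}$. The dependence on $j$ expresses differences in equipment, range and jurisdiction. In the most important version of the game, **P1** maximizes and **P2** minimizes the probability of at least one detection.

Washburn and Wood (1995) solved the game for one interdictor with a maximum flow computation. They showed that the same minimum cut serves several identical interdictors, provided that no arc needs more than one interdictor on average. Their paper closes by asking about fleets with several types of assets. Unsal (2010) studied such fleets, using the average number of detections as a surrogate payoff. The surrogate is easy to optimize, but it gives credit for detecting the same evader twice. It is natural to ask whether a better method could avoid this waste.

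In related models, independent sampling from the solution of a linear program secures a fraction $1-1/e$ of the optimum (Tsai et al. 2010, Correa et al. 2017). If only the average use of each arc is constrained, correlated sampling of perfect inspections can avoid the loss entirely (Dahan, Amin and Jaillet 2022, Matuschke 2023). On the negative side, best responses and exact equilibria are NP-hard to compute in several network security games (Jain et al. 2011, Černý et al. 2024). These results do not identify the best approximation ratio for a mixed fleet.

We show that the surrogate cannot be beaten in the worst case unless P = NP. The result covers every nondecreasing concave payoff, and it applies to the value of the game and to the strategies of both players. For an illustration, suppose that each interdictor detects perfectly on some arcs and not at all on the others, and that the fleet is capable of sealing the network completely. Given ten copies of that fleet, independent sampling lets the evader escape with probability at most $e^{-10}$. No polynomial-time algorithm can always achieve a smaller constant.

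The same constants are known for coverage problems (Feige 1998; Barman, Fawzi and Fermé 2021), but those results do not transfer directly. An interdictor watches only one arc, and the evader can splice together any two routes that share an arc. Indeed, identical perfect interdictors are deployed optimally on a minimum cut.

Our construction substitutes a network into itself repeatedly. The closest earlier work is that of Kasperski and Zieliński (2009), who use substitution to show that complete cuts under many budgets are hard to approximate in series-parallel networks. Halperin and Krauthgamer (2003) use recursive composition for a different problem, and our basic gadget descends from Lund and Yannakakis (1994). To obtain a sharp constant we must control every *partial* blockade as well. The new step is an extinction argument: the evader almost always gets clear of the places where effort is concentrated, and the remaining effort performs no better than a Poisson process.

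Section 1 gives definitions, and Section 2 derives the bounds that linear programming provides. Section 3 constructs and analyzes the hard networks, and Section 4 draws the consequences for both players. Section 5 treats weak detectors, dependent detections and fleets with few types. Section 6 concludes.

## 1. DEFINITIONS AND NOTATION

Let $G=(N,A)$ be a directed network, possibly with parallel arcs, that contains an $s$-$t$ path. A *path* $l$ is a simple $s$-$t$ path, regarded as a set of arcs. A *cut* is the set of arcs leaving a node set that contains $s$ but not $t$. A network is *series-parallel* if it can be built from single arcs by series and parallel connections.

A *fleet* is a list $J$ of interdictors with rational detection probabilities $p_{jk}\in[0,1]$. Two interdictors have the same *type* if their probabilities agree on all arcs. A *deployment* is a map $z:J\to A$. Given $z$ and $l$, each interdictor $j$ with $z(j)\in l$ detects with probability $p_{j,z(j)}$, independently of the others. Let $D$ be the number of detections.

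A *reward function* is a nondecreasing concave function $\varphi$ on the nonnegative integers with $\varphi(0)=0$ and $\varphi(1)=1$. We extend it to real arguments by linear interpolation. The game $Q_\varphi$ has payoff $\mathbb E\varphi(D)$ and value $v_\varphi$. Following Washburn and Wood, we write $Q_{AD}$ when $\varphi(n)=n$, and $Q_{IND}$ when $\varphi(n)=\min\{n,1\}$. If $\Pi_\lambda$ is a Poisson variable with mean $\lambda$, define

$$\hat\varphi(\lambda)=\mathbb E\varphi(\Pi_\lambda).$$

For $Q_{IND}$, this is $1-e^{-\lambda}$.

A mixed strategy for **P1** *guarantees* $v$ if its expected payoff is at least $v$ against every path. A strategy for **P2** *concedes at most* $v$ if its expected payoff is at most $v$ against every deployment. A strategy for **P1** is *independent* if the interdictors draw their arcs independently. A strategy for **P2** is *Markovian* if the distribution of his next arc depends only on his current node.

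In statements about algorithms, $\varphi$ is fixed, and $\varphi(n)$ is rational and computable in time polynomial in $n$. Strategies must be output in a form that can be evaluated in polynomial time. For **P1** this means computing the expected payoff against a given path, and for **P2** it means computing the arc-traversal probabilities. Explicit lists, independent strategies and acyclic Markovian strategies all qualify.

## 2. THE BASIC MODEL

The flow formulation of Washburn and Wood extends directly to $Q_{AD}$ with a mixed fleet. Let $Y$ be the set of nonnegative $s$-$t$ flows of value one.

### Problem LP1

$$\begin{aligned}\lambda^*=\min\ &\sum_{j} c_j\\ \text{subject to }\ &p_{jk}y_k\le c_j\quad\text{for all } j,k\\ &\mathbf y\in Y.\end{aligned}$$

Its dual uses node potentials $\mathbf u$ and assignment probabilities $\mathbf x$.

### Problem LP2

$$\begin{aligned}\lambda^*=\max\ &u_t-u_s\\ \text{subject to }\ &u_{\mathrm{head}(k)}-u_{\mathrm{tail}(k)}\le\sum_j p_{jk}x_{jk}\quad\text{for all }k\\ &\sum_k x_{jk}=1\quad\text{for all } j\\ &\mathbf x\ge\mathbf 0.\end{aligned}$$

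To pass to other payoffs we use a standard comparison with the Poisson distribution.

**Lemma 1.** *Let $\psi$ be nondecreasing and concave on the nonnegative integers, with $\psi(0)=0$ and $\psi(1)\le1$. Let $Z$ be a sum of independent, nonnegative integer variables with means $b_j$, and let $b=\sum_j b_j$. Then:*

*(a) $\hat\psi$ is nondecreasing and concave;*

*(b) $\mathbb E\psi(Z)\le\hat\psi(b)+\frac12\sum_j b_j^2$;*

*(c) $\mathbb E\psi(Z)\ge\hat\psi(b)$ if all summands take values in $\{0,1\}$.*

**Proof.** The first two derivatives of $\hat\psi$ at $\lambda$ are the expected first and second differences of $\psi$ at $\Pi_\lambda$. This proves (a).

For the other parts, replace the summands one at a time by independent Poisson variables with the same means. When replacing summand $Z_j$, condition on the sum $n_0$ of the others. Put $g(n)=\psi(n_0+n)-\psi(n_0)$ and $\Delta=g(1)\in[0,1]$. Then $\Delta\min\{n,1\}\le g(n)\le\Delta n$. Hence $\mathbb Eg(Z_j)\le\Delta b_j$, with equality if $Z_j\le1$, whereas

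$$\Delta(b_j-b_j^2/2)\le\Delta(1-e^{-b_j})\le\mathbb Eg(\Pi_{b_j})\le\Delta b_j.$$

Summing over the replacements proves (b) and (c). ∎

**Theorem 1.** *In polynomial time one can find an independent strategy for* **P1** *and a Markovian strategy for* **P2** *such that, for every reward function $\varphi$, the first guarantees $\hat\varphi(\lambda^*)$ and the second concedes at most $\varphi(\lambda^*)$. Thus*

$$\hat\varphi(\lambda^*)\le v_\varphi\le\varphi(\lambda^*).$$

**Proof.** Let interdictor $j$ choose arc $k$ with the probability $x_{jk}$ from an optimal solution of **LP2**. On any path, $D$ is a sum of independent zero-one variables. Adding the potential constraints along the path gives $\mathbb ED\ge\lambda^*$. Now apply parts (c) and (a) of Lemma 1.

For **P2**, remove all cycle flows from an optimal $\mathbf y$ in **LP1**, and leave each node along an arc chosen in proportion to its flow. Arc $k$ is then traversed with probability $y_k$. Every deployment has $\mathbb ED\le\sum_jc_j=\lambda^*$, and Jensen's inequality completes the proof. ∎

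In particular, $\lambda^*$ is the value of $Q_{AD}$.

**Example.** Fix a rational $\lambda>0$. A *team* for a set of arcs consists of $\lfloor\lambda\rfloor$ interdictors with detection probability 1 on that set and, if $\lambda$ is not an integer, one more with probability $\lambda-\lfloor\lambda\rfloor$. All have probability 0 elsewhere. Connect $n$ bundles in series, each consisting of $n$ parallel arcs, and give each bundle its own team. Uniform choices by the two players show that $\lambda^*=\lambda$. By Lemma 1, choosing independently and uniformly in each bundle concedes at most $\hat\varphi(\lambda)+\lambda^2/(2n)$.

So the lower bound in Theorem 1 can be nearly exact. We will show that networks where this happens are hard to distinguish from networks where the upper bound is exact.

## 3. NETWORKS WITH HIDDEN BLOCKADES

### 3.1. The Construction

A *label cover instance* consists of a bipartite graph without isolated vertices, with vertex set $W=W^+\cup W^-$ and edge set $F$, together with a finite label set $\Sigma$. For each edge $f$ and each end $w$ of $f$ there is a map $\pi_{f,w}:\Sigma\to\Sigma$. A labeling $\sigma:W\to\Sigma$ *satisfies* $f=\{w,w'\}$ if $\pi_{f,w}(\sigma(w))=\pi_{f,w'}(\sigma(w'))$. The following is the only hardness result that we use.

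**Label Cover Theorem** (Arora et al. 1998, Raz 1998). *For every $\gamma>0$ there are a finite set $\Sigma$ and a polynomial-time map from Boolean formulas to label cover instances over $\Sigma$ with these properties. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\gamma$ of them.*

Fix such an instance. The *sign* of a vertex is $+$ or $-$ according to its side. Let $I=F\times\{+,-\}^\Sigma$, and call the members of $I$ *tokens*. For a vertex $w$ and a label $a$, put

$$B(w,a)=\{(f,\omega)\in I:\ w\text{ is an end of }f,\ \ \omega(\pi_{f,w}(a))=\operatorname{sign}(w)\}.$$

With $\kappa_w=\deg(w)/(2|F|)$, we have $\sum_w\kappa_w=1$ and $|B(w,a)|=\kappa_w|I|$.

To *expand* an arc, replace it by parallel *routes*, one for each $w\in W$. Route $w$ consists of *stages* in series, one for each $a\in\Sigma$. Stage $a$ consists of parallel arcs, one for each token in $B(w,a)$.

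Start with a single arc from $s$ to $t$ and carry out $d$ rounds, expanding every arc in each round. The result is a series-parallel network $G$ with $(|\Sigma||I|)^d$ arcs. Every path has $|\Sigma|^d$ arcs.

An arc present after $h$ rounds grows into a subnetwork of $G$, which we call a *block of level $h$*. Thus $G$ is the block of level 0, and its arcs are the blocks of level $d$. A block $\tau$ of level $h<d$ contains stages $(\tau,w,a)$, and each stage contains blocks $(\tau,w,a,i)$ of level $h+1$, for $i\in B(w,a)$. Blocks and stages are both called *parts*. They form a tree, in which the children of a block are its stages and the children of a stage are its blocks.

The *signature* of a block of level $h$ is the sequence of $h$ tokens in its name. Different blocks can have the same signature. For each sequence in $I^d$, the fleet contains one team for the set of arcs with that signature.

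Finally, define a strategy $\rho$ for **P2**. Every block of level less than $d$ selects one of its routes, taking route $w$ with probability $\kappa_w$. Every stage selects one of its blocks uniformly. All selections are independent, and the evader follows them from $s$ to $t$. He can make each selection on arrival, so $\rho$ is Markovian. The selections define a path across every part, whether or not the evader reaches that part.

The path across $\tau$ crosses each block $(\tau,w,a,i)$ with probability $\kappa_w/|B(w,a)|=1/|I|$. Consequently, the evader crosses each block of level $h$ with probability $|I|^{-h}$.

**Lemma 2.** *If some labeling $\sigma$ satisfies all edges, then one deployment has payoff $\varphi(\lambda)$ against every path, for every reward function $\varphi$.*

**Proof.** Consider a token $(f,\omega)$. The two ends of $f$ map their labels to the same element of $\Sigma$, and they have opposite signs. Hence the token lies in $B(w,\sigma(w))$ for exactly one $w$.

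Let $C$ be the set of arcs whose names have $a=\sigma(w)$ at every level. By the preceding observation, $C$ contains exactly one arc of each signature. Send the corresponding team to that arc.

A path across a block follows one route $w$ and crosses exactly one block of stage $\sigma(w)$. By induction, every path contains exactly one arc of $C$. It therefore meets exactly one team, for an expected reward of $\varphi(\lambda)$. ∎

### 3.2. Sparse Families

When no good labeling exists, we will show that concentrated effort is useless. The places where effort is concentrated will form a family of the following kind. For a positive integer $c$, call a family $\mathcal H$ of parts *$c$-sparse* if:

1. it contains the parent of each of its members other than $G$;
2. it contains at most $c$ blocks with any given signature; and
3. it contains at most $c$ stages on any given route of any given block.

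Let $n$ be the least integer with $2^n>c$. Define

$$\delta_n=\tfrac12,\qquad \delta_r=\left(\frac{\delta_{r+1}}{2c\,4^c}\right)^{c}\quad(r=n-1,\dots,0).$$

These numbers depend only on $c$.

**Lemma 3.** *Suppose that no labeling satisfies more than a fraction $1/(2c^2)$ of the edges. Let $\mathcal H$ be $c$-sparse, and let $h\le d-n$. The path across any block of level $h$ avoids all blocks of level $h+n$ in $\mathcal H$ with probability greater than $\delta_0$.*

**Proof.** For a block $X$ of level between $h$ and $h+n$, or a stage between these levels, let $q(X)$ be the probability that the path across $X$ avoids all blocks of level $h+n$ in $\mathcal H$. By condition 1, $q(X)=1$ if $X\notin\mathcal H$. We prove the following doubling claim.

*If $r<n$ and there are $2^r$ blocks of level $h+r$ with a common signature and with $q\le\delta_r$, then there are $2^{r+1}$ blocks of level $h+r+1$ with a common signature and with $q\le\delta_{r+1}$.*

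The claim implies the lemma. A block of level $h$ with $q\le\delta_0$ would lead to $2^n>c$ blocks with a common signature and with $q<1$. All of them would belong to $\mathcal H$, contrary to condition 2.

To prove the claim, call the given blocks $\tau_1,\dots,\tau_g$, where $g=2^r\le c$. Independence of the selections gives

$$q(\tau_\nu)=\sum_w\kappa_w\prod_{a\in\Sigma} q(\tau_\nu,w,a).$$

Let $\sigma_\nu(w)$ be a label that minimizes $q(\tau_\nu,w,a)$. By condition 3, at most $c$ factors of each product differ from 1. The product is therefore at least $q(\tau_\nu,w,\sigma_\nu(w))^c$. By Jensen's inequality,

$$\frac1{|I|}\sum_w\ \sum_{i\in B(w,\sigma_\nu(w))}q(\tau_\nu,w,\sigma_\nu(w),i)=\sum_w\kappa_w\,q(\tau_\nu,w,\sigma_\nu(w))\le\delta_r^{1/c}.\tag{1}$$

For a token $i$, let $S(i)$ be the sum of $q(\tau_\nu,w,\sigma_\nu(w),i)$ over all pairs $(\nu,w)$ with $i\in B(w,\sigma_\nu(w))$. Summing (1) over $\nu$ shows that the average of $S$ over $I$ is at most $c\,\delta_r^{1/c}$.

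Call a token $(f,\omega)$ *crowded* if it belongs to $B(w,\sigma_\nu(w))$ for every $\nu$ and for both ends $w$ of $f$. Consider the $g^2$ labelings that use some $\sigma_\nu$ on $W^+$ and some $\sigma_{\nu'}$ on $W^-$. By hypothesis, at least half of the edges are satisfied by none of them. For such an edge $f$, being crowded prescribes at most $2c$ coordinates of $\omega$, and no coordinate is required to be both $+$ and $-$. Thus at least a fraction $4^{-c}/2$ of all tokens are crowded.

It follows that some crowded token $i$ has

$$S(i)\le 2c\,4^c\,\delta_r^{1/c}=\delta_{r+1}.$$

The $2g$ blocks that contribute to $S(i)$ are distinct and have a common signature. Each has $q\le\delta_{r+1}$, which proves the claim. ∎

The chance of escape in Lemma 3 is small, but it recurs every $n$ levels.

**Lemma 4.** *For every positive integer $c$ and every $\xi>0$, there is a depth $d$, depending only on $c$ and $\xi$, with the following property. If no labeling satisfies more than a fraction $1/(2c^2)$ of the edges, then for every $c$-sparse family $\mathcal H$, an evader using $\rho$ traverses an arc in $\mathcal H$ with probability at most $\xi$.*

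**Proof.** Put $K=\lceil2c/\xi\rceil$ and $d=n\lceil2/(\xi\delta_0^K)\rceil$. Let $Z_h$ count the blocks of level $h$ in $\mathcal H$ that the evader crosses. There are at most $c|I|^h$ such blocks, each crossed with probability $|I|^{-h}$, so $\mathbb EZ_h\le c$. By condition 1, once $Z_h$ is zero it stays zero.

Suppose that $\Pr(Z_d>0)>\xi$. Then $\Pr(Z_h>0)>\xi$ for every $h$, and Markov's inequality gives $\Pr(1\le Z_h\le K)\ge\xi/2$.

Condition on the selections made above level $h$. They determine which blocks of level $h$ are crossed, and the paths across those blocks remain independent. For $h\le d-n$, Lemma 3 therefore gives

$$\Pr(Z_h>0,\ Z_{h+n}=0)\ge\xi\delta_0^K/2.$$

These events are disjoint for $h=0,n,\dots,d-n$, and their probabilities sum to at least 1. They are also disjoint from the event $Z_d>0$, which has positive probability. This is a contradiction. ∎

### 3.3. The Gap

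**Theorem 2.** *Fix a rational $\lambda>0$ and an $\epsilon>0$. There is a polynomial-time map from Boolean formulas to series-parallel networks and fleets, with no bound on the number of types, such that $\lambda^*=\lambda$ and, for all reward functions $\varphi$ simultaneously:*

*(a) if the formula is satisfiable, a single deployment guarantees $\varphi(\lambda)$;*

*(b) if the formula is unsatisfiable, a Markovian strategy concedes at most $\hat\varphi(\lambda)+\epsilon$.*

*All detection probabilities lie in $\{0,\lambda-\lfloor\lambda\rfloor,1\}$. The number of arcs in a path is bounded by a constant depending only on $\lambda$ and $\epsilon$.*

**Proof.** Choose an integer $R\ge1$ with $\mathbb E(\Pi_\lambda-R)^+\le\epsilon/3$, and put

$$\eta=\frac{\epsilon}{3\lambda},\qquad c=\lceil 2\lambda/\eta\rceil,\qquad \xi=\frac{\epsilon}{3R},\qquad\gamma=\frac1{2c^2}.$$

Apply the Label Cover Theorem with this $\gamma$, and build $G$ and its fleet with the depth $d$ of Lemma 4. Since $\Sigma$ and $d$ are constants, this takes polynomial time. Lemma 2 proves (a).

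Now fix any deployment. Toss the detection coin of every interdictor in advance. For a part $X$, let $D_X$ be the number of detections on the path across $X$, and let $\mu(X)=\mathbb ED_X$.

*Step 1: Concentrated effort is sparse.* Consider the blocks with a given signature of length $h$. Only $|I|^{d-h}$ teams can detect inside them, and the detection probabilities of each team sum to at most $\lambda$. The path across such a block uses each of its arcs with probability $|I|^{-(d-h)}$. Hence

$$\sum_{\tau\text{ with the given signature}}\mu(\tau)\le\lambda.\tag{2}$$

Next fix a block $\tau$ of level less than $d$ and a vertex $w$. The sets $B(w,a)$ together contain at most $2\kappa_w|I|$ tokens. For each token $i$, the blocks $(\tau,w,a,i)$ have a common signature. So (2) gives

$$\sum_a\mu(\tau,w,a)=\frac1{\kappa_w|I|}\sum_a\sum_{i\in B(w,a)}\mu(\tau,w,a,i)\le2\lambda.\tag{3}$$

Let $\mathcal H$ consist of the parts $X$ such that $X$ and all its ancestors have $\mu\ge\eta$. By (2) and (3), $\mathcal H$ is $c$-sparse.

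*Step 2: The remaining effort is no better than Poisson.* Put $\beta=\varphi(R+1)-\varphi(R)$ and

$$\psi(x)=\varphi(\min\{x,R\})-\beta\min\{x,R\}.$$

This function satisfies the hypotheses of Lemma 1. Moreover $0\le\psi\le R$, and

$$\varphi(x)\le\psi(x)+\beta x\le\varphi(x)+(x-R)^+.\tag{4}$$

Call a part a *fringe part* if it is outside $\mathcal H$ and all its proper ancestors are in $\mathcal H$. Every fringe part has $\mu<\eta$, and every arc outside $\mathcal H$ lies in exactly one fringe part. Let $D'$ count the detections of the evader in fringe parts.

Condition on the selections made by the members of $\mathcal H$. They determine which fringe parts the evader crosses. Let $\Lambda$ be the sum of $\mu(X)$ over these parts. The corresponding variables $D_X$ remain independent, with means $\mu(X)<\eta$. By Lemma 1(b), the conditional expectation of $\psi(D')$ is at most $\hat\psi(\Lambda)+\eta\Lambda/2$.

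By (2) with $h=0$, we have $\mathbb E\Lambda=\mathbb ED'\le\mathbb ED\le\lambda$. Lemma 1(a) and Jensen's inequality now yield

$$\mathbb E\psi(D')\le\hat\psi(\lambda)+\eta\lambda/2.\tag{5}$$

*Step 3: Conclusion.* Suppose that the formula is unsatisfiable. We have $D=D'$ unless the evader traverses an arc in $\mathcal H$, and by Lemma 4 that event has probability at most $\xi$. From (4) and (5),

$$\begin{aligned}\mathbb E\varphi(D)&\le\beta\lambda+\hat\psi(\lambda)+\eta\lambda/2+R\xi\\&\le\hat\varphi(\lambda)+\mathbb E(\Pi_\lambda-R)^++\eta\lambda/2+R\xi\\&\le\hat\varphi(\lambda)+\epsilon.\end{aligned}$$

The deployment was arbitrary, so $\rho$ satisfies (b).

It remains to arrange that $\lambda^*=\lambda$. Inequality (2) shows that $\lambda^*\le\lambda$, and Lemma 2 gives equality for satisfiable formulas. Solve **LP1**. If its value is less than $\lambda$, the formula is unsatisfiable, and we output instead the Example of Section 2 with $\lceil\lambda^2/(2\epsilon)\rceil$ bundles. ∎

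## 4. CONSEQUENCES FOR THE TWO PLAYERS

Theorem 2 concerns the value of the game. A player might still hope to find a good strategy without knowing how good it is. This hope is especially plausible for **P2**, because the strategy $\rho$ is easy to write down. The next theorem rules it out for both players.

**Theorem 3.** *Fix a reward function $\varphi$, a rational $\lambda>0$ and an $\epsilon>0$. Consider series-parallel instances with $\lambda^*=\lambda$ and any number of types. Unless* P = NP, *no polynomial-time algorithm does either of the following:*

*(a) whenever $v_\varphi=\varphi(\lambda)$, find a strategy for* **P1** *that guarantees $\hat\varphi(\lambda)+\epsilon$;*

*(b) whenever $v_\varphi\le\hat\varphi(\lambda)+\epsilon$, find a strategy for* **P2** *that concedes at most $\varphi(\lambda)-\epsilon$.*

**Proof.** For (a), apply Theorem 2 with $\epsilon/2$ and run the algorithm for its allotted time. Paths have bounded length, so there are polynomially many of them, and we can compute what the output guarantees. For a satisfiable formula this is at least $\hat\varphi(\lambda)+\epsilon$. For an unsatisfiable formula no strategy guarantees more than $\hat\varphi(\lambda)+\epsilon/2$. Thus we can decide satisfiability.

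For (b), fix an integer $n>\max\{1,\varphi(\lambda)/\epsilon\}$. We show how to delete one of any $n$ formulas $\Theta_1,\dots,\Theta_n$ without changing whether their disjunction is satisfiable.

For each $i$, apply Theorem 2 to the disjunction of all the formulas except $\Theta_i$. Connect the $n$ resulting networks in parallel, and let each fleet have detection probability 0 outside its own network. The combined instance has $\lambda^*=\lambda$, because each fleet can defend its own network and **P2** can confine himself to any one network. Run the algorithm on this instance.

Suppose that $\Theta_i$ is the only satisfiable formula. Then network $i$ falls under case (b) of Theorem 2, and all the others fall under case (a). The combined value is at most $\hat\varphi(\lambda)+\epsilon$, so the output concedes at most $\varphi(\lambda)-\epsilon$. But **P1** can earn $\varphi(\lambda)$ in all the other networks at once. The output must therefore enter network $i$ with probability at least $\epsilon/\varphi(\lambda)>1/n$.

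So we may safely delete a formula whose network is entered with probability at most $1/n$, and there always is one. If the algorithm returns no strategy in its allotted time, then no formula is the only satisfiable one, and any of them may be deleted.

We finish with a pruning argument from the theory of membership comparable sets (Beigel, Kummer and Stephan 1995; Ogihara 1995). To test a formula, start with a list containing only that formula. For each variable in turn, replace every listed formula by its two restrictions, and then delete formulas until fewer than $n$ remain. At the end the list consists of constants, and it contains "true" exactly when the original formula is satisfiable. This takes polynomial time. ∎

Define

$$\alpha_\varphi=\inf_{\lambda>0}\hat\varphi(\lambda)/\varphi(\lambda).$$

Barman, Fawzi and Fermé call this the Poisson concavity ratio.

**Corollary 1.** *For $Q_\varphi$ with any number of types, one can find in polynomial time:*

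*(a) a number between $v_\varphi$ and $v_\varphi/\alpha_\varphi$;*

*(b) a strategy for* **P1** *that guarantees $\alpha_\varphi v_\varphi$;*

*(c) a strategy for* **P2** *that concedes at most $v_\varphi/\alpha_\varphi$.*

*Unless* P = NP, *$\alpha_\varphi$ cannot be replaced by a larger constant in any of these statements, even on series-parallel networks. For $Q_{IND}$, $\alpha_\varphi=1-1/e$.*

**Proof.** Use the number $\varphi(\lambda^*)$ and the strategies of Theorem 1. Given $\alpha>\alpha_\varphi$, choose a rational $\lambda$ and an $\epsilon>0$ with $\hat\varphi(\lambda)+\epsilon<\alpha(\varphi(\lambda)-\epsilon)$. Statement (a) with ratio $\alpha$ would distinguish the cases of Theorem 2. Statements (b) and (c) with ratio $\alpha$ would contradict Theorem 3. Finally, $(1-e^{-\lambda})/\min\{\lambda,1\}$ is least at $\lambda=1$. ∎

A Poisson variable takes every nonnegative integer value, so Jensen's inequality is strict unless $\varphi$ is linear. Thus, if P ≠ NP, $Q_{AD}$ is the only one of these games that can be solved in polynomial time or that has a polynomial-time approximation scheme.

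When $\lambda$ is an integer, the fleet of Section 3 consists of $\lambda$ copies of a fleet of perfect detectors. In the satisfiable case one copy already seals the network. The proof of Theorem 3(a) therefore gives the statement about ten fleets in the introduction.

The hardness in Corollary 1 does not depend on arc directions, because ignoring them creates no new simple $s$-$t$ paths in a series-parallel network. Nor does it depend on zero probabilities. Raising each zero to $\zeta/|J|$ changes every payoff by at most $\zeta$, and the hard instances have values of at least $\hat\varphi(\lambda)>0$.

## 5. EXTENSIONS

### 5.1. Weak Detectors

The ratio improves when no interdictor is close to perfect.

**Corollary 2.** *Fix a rational $p\in(0,1)$. For $Q_{IND}$ with any number of types and with all $p_{jk}\le p$, both the algorithmic and the hardness statements of Corollary 1 hold with the ratio $(1-e^{-p})/p$.*

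**Proof.** Regard a detection as a sighting, which occurs with probability $p_{jk}/p$, followed by an independent confirmation with probability $p$. The games in question are then exactly $p$ times the unrestricted games $Q_\varphi$ with $\varphi(n)=(1-(1-p)^n)/p$. Here $\hat\varphi(\lambda)=(1-e^{-p\lambda})/p$.

For $\lambda\le1$, the ratio $\hat\varphi(\lambda)/\varphi(\lambda)$ equals $(1-e^{-p\lambda})/(p\lambda)$, which is decreasing. For $\lambda\ge1$, put $x=1-(1-p)^\lambda$ and $\theta=-p/\ln(1-p)\in(0,1)$. Concavity gives $p\varphi(\lambda)\le x$, with equality at $\lambda=1$. The ratio is therefore at least $(1-(1-x)^\theta)/x$. This expression is nondecreasing in $x$, since its numerator is convex and vanishes at 0. So the ratio is least at $\lambda=1$. ∎

The threshold is about 0.787 for $p=0.5$ and about 0.906 for $p=0.2$.

### 5.2. Dependent Detections

Washburn and Wood also consider detections that are all governed by one random "size" of the evader. For a mixed fleet the payoff is then the largest $p_{j,z(j)}$ with $z(j)\in l$, or 0 if there is none. Call this game $Q_{MAX}$.

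**Theorem 4.** *Let $v$ be the value of $Q_{MAX}$. In polynomial time one can find a number $\bar v\ge v$ and an independent strategy that guarantees $(1-1/e)\bar v$. With any number of types, no larger constant ratio is possible, for the value or for* **P1**'s *strategy, unless* P = NP.

**Proof.** Let $U$ consist of 0 and all the numbers $p_{jk}$. Maximize $\bar v$ over assignment probabilities $\mathbf x$ as in **LP2**, subject to

$$\theta+\sum_{k\in l}\sum_j(p_{jk}-\theta)^+x_{jk}\ge\bar v\quad\text{for all }\theta\in U\text{ and all paths }l.\tag{6}$$

With one set of node potentials for each $\theta$, this is a linear program of polynomial size. The payoff is always at most $\theta+\sum_{j:z(j)\in l}(p_{j,z(j)}-\theta)^+$. Hence the marginals of an optimal strategy satisfy (6) with right-hand side $v$, and the optimum has $\bar v\ge v$.

Play the optimal $\mathbf x$ independently and fix a path $l$. Put

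$$b(\theta)=\sum_{k\in l}\ \sum_{j:\,p_{jk}>\theta}x_{jk}.$$

The payoff exceeds $\theta$ with probability at least $1-e^{-b(\theta)}\ge(1-1/e)\min\{1,b(\theta)\}$. Let $\theta_0$ be the least member of $U$ with $b(\theta_0)\le1$. The function $b$ is nonincreasing and right-continuous, and it changes only at points of $U$. So (6) gives

$$\int_0^1\min\{1,b(\theta)\}\,d\theta=\theta_0+\int_{\theta_0}^1b(\theta)\,d\theta\ge\bar v.$$

This proves the guarantee. For hardness, take $\lambda=1$ in Theorems 2 and 3(a). All probabilities in those constructions are then 0 or 1, so $Q_{MAX}$ coincides with $Q_{IND}$. ∎

### 5.3. Few Types

The hard fleets have many types. We now show that this is unavoidable. Suppose that there are $T$ types, with $m_r$ interdictors of type $r$, and write $p_{rk}$ for their probabilities.

A *staffed cut* is a cut in which each arc $k$ has been assigned a type $r$ with $p_{rk}>0$. Giving it weight $\lambda_C$ creates a *demand* for $\lambda_C/p_{rk}$ interdictors of the assigned type on each of its arcs. The next lemma extends the minimum cut solution of Washburn and Wood.

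**Lemma 5.** *In polynomial time one can find at most $T$ staffed cuts, with nonnegative weights summing to $\lambda^*$, whose total demand for each type $r$ is at most $m_r$.*

**Proof.** Maximizing the total weight subject to the $T$ demand constraints is a linear program. Its dual minimizes $\sum_rm_rc_r$ over $\mathbf c\ge\mathbf 0$, subject to every cut having capacity at least 1. Here the capacity of arc $k$ is $\min\{c_r/p_{rk}:p_{rk}>0\}$, and an empty minimum is infinite.

By the max-flow min-cut theorem, this dual has the same value as **LP1**. Its constraints can be separated by a minimum cut computation. The ellipsoid method therefore yields a basic optimal solution of the primal in polynomial time (Grötschel, Lovász and Schrijver 1988). Such a solution has at most $T$ positive weights. ∎

**Theorem 5.** *For $Q_{IND}$ with $T$ types, arbitrary detection probabilities and value $v$, one can find in polynomial time an independent strategy that guarantees*

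$$\left(1-\frac1e+\frac1{64(T+1)}\right)v.$$

**Proof.** For a probability $p$, put $p'=p$ if $p\ge1/2$, and $p'=p/2$ otherwise. We first show that any probabilities $p_1,p_2,\dots$ satisfy

$$1-\prod_j(1-p_j)\le\frac12+\frac12\sum_jp'_j.\tag{7}$$

If all $p_j<1/2$, the left side equals $\mathbb E(1-2^{-Z})$, where $Z$ is a sum of independent zero-one variables with means $2p_j$. Then (7) follows from $1-2^{-n}\le1/2+n/8$, which holds for all integers $n\ge0$.

Otherwise, say $p_1\ge1/2$. Put $q=1-p_1$ and $x=\sum_{j>1}p'_j$. If $x\ge q$, the right side of (7) is at least 1. If $x<q$, the left side is at most

$$p_1+2qx\le p_1+x\le p_1+(q+x)/2,$$

which is the right side. This proves (7).

Let $\lambda'$ be the smaller of 1 and the value of **LP1** for the probabilities $p'_{rk}$. Apply (7) to **P2**'s optimal strategy for that program. Since $v\le1$, we obtain $\lambda'\ge2v-1$.

Apply Lemma 5 to the probabilities $p'_{rk}$, and scale the weights down to sum to $\lambda'$. For each type $r$, lay its demands end to end as intervals in $[0,m_r]$. The $j$th interdictor of that type independently picks a uniform point of $[j-1,j]$ and goes to the arc of the demand containing it. If there is no such demand, he goes to an arbitrary arc.

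Fix a path. From each of the cuts, mark the demand on one arc of this path. Let $S$ be the total weight of the cuts whose marked demand has true detection probability at least $1/2$. Let $b_j$ be the probability that interdictor $j$ picks a marked demand and detects there. Then

$$\sum_jb_j=S+2(\lambda'-S).$$

A demand counted in $S$ has length at most $2\lambda_C$, so it involves at most $2\lambda_C+2$ interdictors. Together these demands involve at most $2T+2$ interdictors, whose $b_j$ sum to at least $S$. By the Cauchy–Schwarz inequality, $\sum_jb_j^2\ge S^2/(2T+2)$.

Since $1-b\le e^{-b-b^2/2}$, the escape probability is at most $\exp(-2\lambda'+S-S^2/(4T+4))$. This bound is largest at $S=\lambda'$. The strategy therefore guarantees $1-e^{-\lambda''}$, where

$$\lambda''=\lambda'+\frac{(\lambda')^2}{4T+4}.$$

Output this strategy if $\lambda''>\lambda^*$, and otherwise output the strategy of Theorem 1. Put $\theta=1/(16(T+1))\le1/32$. We may assume that $v>0$.

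If $v\le1-\theta$, we use $\lambda^*\ge v$. The function $(1-e^{-v})/v$ is convex with slope $-(1-2/e)$ at $v=1$. The ratio is therefore at least $1-1/e+(1-2/e)\theta\ge1-1/e+\theta/4$.

If $v>1-\theta$, then $\lambda'\ge1-2\theta\ge15/16$, and

$$\lambda''\ge1-2\theta+4\theta(15/16)^2\ge1+\theta.$$

The guarantee is at least $1-e^{-1-\theta}\ge1-1/e+\theta/4$. Since $v\le1$, the same bound holds for the ratio. ∎

## 6. CONCLUSIONS AND RECOMMENDATIONS

A coordinator with a mixed fleet has a simple procedure available. He maximizes the average number of detections with one linear program and lets each interdictor randomize independently. Unless P = NP, no polynomial-time method has a better worst-case ratio over all fleets, for any reward function. The same is true of the evader's Markovian strategy. A heuristic can still do better on a particular network, and the two bounds of Theorem 1 show how much it could possibly gain.

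Better guarantees must use special features of an instance. Small detection probabilities and a small number of types both help, whereas series-parallel structure alone does not.

Some questions remain. We have not found the best ratio for a fixed number of types, and the constant in Theorem 5 is unlikely to be close to it. Our algorithms allow interdictors to share an arc, so they do not settle the game with imperfect, independent detectors when sharing is forbidden. Finally, the depth in Lemma 4 grows very quickly as $\epsilon$ decreases. Gains that shrink with the size of the network are not excluded, and they could matter for networks of practical size.
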